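# On Forsythe's Theorem for the Optimum s-Gradient Method: A Proof by Pythagoras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the optimum $s$-gradient method be applied, in exact arithmetic, to a positive definite quadratic function on $E_n$, and let the initial error have components in at least $s+1$ eigenspaces. Forsythe proved that the limiting directions of the even iterates form a continuum, and that two steps of the method reproduce each of them. We give a simpler proof. Each new vector is divided by the square of its length, instead of by its length. Consecutive vectors then satisfy one fixed symmetric system of equations, and Pythagoras' theorem supplies the only estimate needed. We also give a short proof of Forsythe's companion result that, for such a start, convergence is no faster than linear.

## 1. Introduction and Summary.

The optimum $s$-gradient method for $f(x)=\frac12x^TAx$, with $A$ symmetric and positive definite, is the conjugate gradient method restarted after every $s$ steps. Suppose that $x_0$ has components in at least $s+1$ eigenspaces of $A$. For $s=1$, Akaike [1] showed that the iterates alternate, in the limit, between two directions. For general $s$, the main theorem of Forsythe [5, (3.8)] states that the normalized even gradients accumulate on a continuum $R$, that every point of $R$ still has at least $s+1$ nonzero components, and that two steps of the method carry every such point to itself.

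Forsythe conjectured that $R$ is one point. According to a recent preprint of Colbrook, Stepaniants and Townsend [3], this is true for $s\le3$ and false for each $s\ge4$. We make no use of that result.

Forsythe's theorem was rederived by Pronzato, Wynn and Zhigljavsky [8]. The shortest treatments we know are those of Faber, Liesen and Tichý [4, Theorems 3.3–3.5] and of Colbrook, Stepaniants and Townsend ([2, Sec. 3.1] for $s=2$, and the proof of [3, Lemma 2.1] for general $s$). Like Forsythe, these authors work with unit vectors. They show that the normalizing factors increase, bound them above, and turn the convergence of their ratios into a statement about angles. A further argument is needed to keep the limit points from losing too many components.

Here we scale the vectors so that each consecutive pair $w_k,w_{k+1}$ solves the system

$$v^Tw=v^TAw=\dots=v^TA^{s-1}w=0,\qquad v^TA^sw=1 .$$

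For $w=w_{k+1}$, the shortest solution $v$ is $w_{k+2}$. By symmetry $w_k$ is another solution, and so

$$\|w_k\|^2=\|w_{k+2}\|^2+\|w_k-w_{k+2}\|^2 .$$

Thus the sequence is bounded and its two-step differences tend to zero. Its limit points cannot degenerate, because they satisfy the same system.

The ingredients have precedents. The symmetry of the orthogonality conditions underlies [5, (3.3)], and its use to show that each iterate keeps $s+1$ components is taken from [4]. Ipsen [6] expressed the GMRES residual through the pseudoinverse of a Krylov matrix, that is, as a multiple of the shortest solution of a linear system. Vecharynski and Langou [9] combined that formula with Pythagoras' theorem to prove that the residual ratios of restarted GMRES are monotone for normal matrices. Theirs is the closest argument we know. What we add is to retain the scale of the shortest solution throughout the iteration. This makes the Pythagorean identity telescope and lets the equations pass to the limit.

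Section 2 defines the iteration. Section 3 proves the main theorem (3.6) and the bounds (3.9) on the rate of convergence. Section 4 recovers two of Forsythe's results on invariant directions, and Section 5 compares the proofs step by step. No result from the references is assumed.

## 2. The Method and Its Transformation of Directions.

Let $A$ be a real symmetric matrix of order $n$, and fix $s$ with $1\le s\le n-1$. Positive definiteness is assumed only where stated. We write $\|\cdot\|$ for the euclidean length in $E_n$.

The *components* of a vector are its projections on the distinct eigenspaces of $A$. In Forsythe's setting, where $A$ is diagonal with distinct positive entries, they correspond to the ordinary coordinates.

**(2.1) Definition.** Let $D$ be the set of $w\in E_n$ for which $w,Aw,\dots,A^sw$ are linearly independent. Let $\Sigma^*$ be the set of unit vectors in $D$.

For a polynomial $q$, we have $q(A)w=0$ exactly when $q$ vanishes at each eigenvalue where $w$ has a nonzero component. Hence $D$ is the open set of vectors with at least $s+1$ nonzero components.

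**(2.2) Definition.** For $w\in D$, let $w'$ be the result of subtracting from $A^sw$ its orthogonal projection on the span of $w,Aw,\dots,A^{s-1}w$. For $y\in\Sigma^*$, put

$$Ty=y'/\|y'\| .$$

Thus $w'=P_s(A;w)\,w\neq0$, where $P_s(t;w)$ is monic of degree $s$. This is Forsythe's orthogonal polynomial, and $T$ is his transformation [5, (3.6)]. The Gram–Schmidt formulas show that $w'$ is continuous on $D$, and that $(cw)'=cw'$ for $c\ne0$.

The main theorem is a statement about $T$. The rest of this section only recalls how $T$ describes the method.

Let $A$ be positive definite. The *optimum $s$-gradient method* takes $x_{k+1}$ to be the minimizer of $f(x)=\frac12x^TAx$ on the plane

$$x_k+\operatorname{span}(Ax_k,\dots,A^sx_k). \tag{2.3}$$

In terms of the gradients $z_k=Ax_k$, the condition for a minimum is

$$z_{k+1}^TA^jz_k=0\qquad(j=0,\dots,s-1). \tag{2.4}$$

**(2.5) Lemma.** *If $A$ is positive definite and $z_k\in D$, then $z_{k+1}$ is a positive multiple of $(-1)^sz_k'$.*

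*Proof.* By (2.3), $z_{k+1}=q(A)z_k$, where $\deg q\le s$ and $q(0)=1$. By (2.4) and the independence of $z_k,\dots,A^sz_k$, the polynomial $q$ is a multiple of $P(t)=P_s(t;z_k)$. Hence $z_{k+1}=z_k'/P(0)$.

Suppose that $P(t)=(t-\tau)Q(t)$ with $\tau\le0$. Then $h=Q(A)z_k$ is nonzero and orthogonal to $z_k'$, whereas $h^Tz_k'=h^T(A-\tau I)h>0$. So the monic polynomial $P$ has no zero in $(-\infty,0]$, and $P(0)$ has the sign $(-1)^s$. ∎

## 3. The Limit Set and the Rate of Convergence.

**(3.1) Definition.** Call $v$ a *partner* of $w$ if

$$v^TA^jw=0\quad(j=0,\dots,s-1),\qquad v^TA^sw=1 . \tag{3.2}$$

For $w\in D$, put $Gw=w'/\|w'\|^2$.

Since $A$ is symmetric, $v$ is a partner of $w$ if and only if $w$ is a partner of $v$. The map $G$ is continuous on $D$, and $Gw/\|Gw\|=T(w/\|w\|)$.

**(3.3) Lemma.** *(i) Every vector that has a partner lies in $D$.*

*(ii) If $w\in D$, then $Gw$ is a partner of $w$, and every partner $v$ of $w$ satisfies*

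$$\|v\|^2=\|Gw\|^2+\|v-Gw\|^2 . \tag{3.4}$$

*Proof.* If $v$ is a partner of $w$, then $v^Tq(A)w=1$ for every monic $q$ of degree $s$.

(i) A linear dependence among $w,\dots,A^sw$, multiplied by a suitable constant and power of $A$, would give such a $q$ with $q(A)w=0$.

(ii) By (2.2), $w'$ is orthogonal to $w,\dots,A^{s-1}w$, and $(w')^TA^sw=\|w'\|^2$. So $Gw$ is a partner of $w$. All partners of $w$ have inner product $1$ with $w'$. Hence $v-Gw$ is orthogonal to $Gw$, and (3.4) is Pythagoras' theorem. ∎

Like the earlier proofs, ours uses an observation of Ostrowski [7, p. 203]. A *continuum* is a nonempty compact connected set, possibly a single point.

**(3.5) Lemma.** *If $\{u_k\}$ is bounded in $E_n$ and $u_{k+1}-u_k\to0$, then its set $W$ of limit points is a continuum.*

*Proof.* By boundedness, $W$ is nonempty and compact, and the distance from $u_k$ to $W$ tends to $0$. Suppose that $W$ splits into two nonempty compact parts at distance $3\delta>0$. Eventually every term is within $\delta$ of one part, and every step is shorter than $\delta$. From then on the sequence stays near the same part, so the other contains no limit point. This is a contradiction. ∎

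**(3.6) Theorem (Forsythe).** *Let $A$ be real and symmetric. Then $T$ maps $\Sigma^*$ into itself. For any $y_0\in\Sigma^*$, let $y_{k+1}=Ty_k$. The set $R$ of limit points of $\{y_{2k}\}$ is a continuum contained in $\Sigma^*$, and $T^2r=r$ for every $r\in R$.*

*Proof.* If $w\in D$, then $Gw$ has the partner $w$, so $Gw\in D$ by (3.3)(i). Hence $T$ maps $\Sigma^*$ into itself, and we may define

$$w_0=y_0,\qquad w_{k+1}=Gw_k .$$

Then $y_k=w_k/\|w_k\|$. Since $w_k$ is a partner of $w_{k+1}$, (3.4) gives

$$\|w_k\|^2-\|w_{k+2}\|^2=\|w_k-w_{k+2}\|^2 . \tag{3.7}$$

So the lengths $\|w_{2k}\|$ and $\|w_{2k+1}\|$ form two nonincreasing sequences. Therefore $\{w_k\}$ is bounded, and both sides of (3.7) tend to $0$. By (3.5), the limit points of $\{w_{2k}\}$ form a continuum $W$.

Let $u\in W$, and choose a subsequence along which $w_{2k}\to u$ and $w_{2k+1}$ has a limit $v$. Along it, $w_{2k+2}\to u$ also. The equations (3.2) pass to the limit, so $u$ and $v$ are partners, and both lie in $D$. Continuity of $G$ on $D$ now gives $Gu=v$ and $Gv=u$.

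In particular $0\notin W$. Since $\{w_{2k}\}$ is bounded, $R$ is the image of $W$ under the continuous map $u\mapsto u/\|u\|$. Thus $R$ is a continuum in $\Sigma^*$, and $G^2u=u$ gives $T^2r=r$ for $r=u/\|u\|$. ∎

The statement in [5] is the case in which $A$ is diagonal with distinct positive entries and no coordinate of $y_0$ is zero.

**(3.8) Corollary.** *Let $A$ be positive definite, and let $x_0$ have at least $s+1$ nonzero components. In the optimum $s$-gradient method, the limit points of $z_{2k}/\|z_{2k}\|$ form a continuum in $\Sigma^*$, and so do those of $x_{2k}/\|x_{2k}\|$. Each limiting direction is reproduced by two steps of the method.*

*Proof.* We have $z_0\in D$. Put $y_0=z_0/\|z_0\|$. By (2.5) and induction, $z_k/\|z_k\|=(-1)^{sk}y_k$. So two steps act on normalized gradients as $T^2$, and (3.6) applies. The homeomorphism $y\mapsto A^{-1}y/\|A^{-1}y\|$ of $\Sigma^*$ carries the directions of the gradients to those of the iterates. ∎

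Forsythe used the limit set to show that convergence is no faster than linear [5, (3.17), (3.22)]. This also follows directly from the symmetry of (2.4). The monotonicity in the next theorem is known; see [8], and [9] for the GMRES analogue. We include the proof so that both of Forsythe's principal results are covered.

**(3.9) Theorem.** *Let $A$ be positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Start the optimum $s$-gradient method from a vector $x_0$ with $m$ nonzero components.*

*(i) If $m\le s$, then $x_1=0$.*

*(ii) If $m\ge s+1$, then no $x_k$ is zero, the ratios $f(x_{k+1})/f(x_k)$ are nondecreasing, and for all $k$*

$$0<\frac{f(x_1)}{f(x_0)}\le\frac{f(x_{k+1})}{f(x_k)}\le\Bigl(1-\frac{\lambda_{\min}}{\lambda_{\max}}\Bigr)^2<1 . \tag{3.10}$$

*Proof.* (i) Let $q(t)=\prod(1-t/\lambda)$, taken over the $m$ eigenvalues present in $x_0$. Then the plane (2.3) for $k=0$ contains $q(A)x_0=0$.

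(ii) By (2.4), $z_k$ is orthogonal to $Ax_{k+1},\dots,A^sx_{k+1}$, and hence to $x_{k+2}-x_{k+1}$. Likewise $z_{k+1}$ is orthogonal to $x_{k+1}-x_k$. Therefore

$$x_k^TAx_{k+2}=x_k^TAx_{k+1}=x_{k+1}^TAx_{k+1}.$$

The Cauchy–Schwarz inequality for the inner product $u^TAv$ gives

$$f(x_{k+1})^2\le f(x_k)\,f(x_{k+2}).$$

Since $x_0,\dots,A^sx_0$ are independent, $x_1\ne0$. By induction no $x_k$ is zero, and the ratios are nondecreasing.

For the upper bound, note that the plane (2.3) contains $x_k-Ax_k/\lambda_{\max}$. This vector is obtained by multiplying each component of $x_k$ by a number between $0$ and $1-\lambda_{\min}/\lambda_{\max}$. ∎

Multiplying two consecutive instances of (3.10) gives bounds on $f(x_{2k+2})/f(x_{2k})$ of the form stated in [5, (3.18)].

## 4. The Invariant Directions.

The next two statements are due to Forsythe [5, (4.7), (4.8)]. The argument for (i) is his. For (ii), the system (3.2) replaces the successive elimination of coefficients used in [5] and in [4, Theorem 4.1].

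**(4.1) Theorem.** *Let $A$ be real and symmetric, and let $r\in\Sigma^*$ have $m$ nonzero components.*

*(i) If $T^2r=r$, then $s+1\le m\le2s$.*

*(ii) If $m=s+1$, then $T^2r=r$.*

*Proof.* (i) The lower bound holds throughout $\Sigma^*$. The polynomial $Q(t)=P_s(t;Tr)P_s(t;r)$ is monic of degree $2s$, and $Q(A)r=cr$ for some constant $c$. So $Q-c$ vanishes at $m$ distinct eigenvalues.

(ii) The components of $r$ span an $A$-invariant space $V$ of dimension $s+1$, which contains $v=Gr$ and $G^2r$. Since $v\in D$, the vectors $v,Av,\dots,A^sv$ are a basis of $V$. Hence $v$ has only one partner in $V$. Both $r$ and $G^2r$ are such partners, so $G^2r=r$, and therefore $T^2r=r$. ∎

## 5. Comparison with the Earlier Proofs.

Put $H_k=\|y_k'\|^2$. Besides continuity and Ostrowski's lemma, which we also use, the proof on the unit sphere found in [2]–[5] requires the following steps.

(a) Show that every $y_k$ lies in $\Sigma^*$. In [5] this is a separate theorem on sign changes of orthogonal polynomials, while [4] uses the argument of (3.3)(i).

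(b) Derive $y_k^Ty_{k+2}=(H_k/H_{k+1})^{1/2}$, and infer that $H_k$ is nondecreasing.

(c) Bound $H_k$ above. This uses the location of the zeros of $P_s$ in [5], and its extremal property among monic polynomials in [2]–[4].

(d) Conclude that $H_k/H_{k+1}\to1$, and hence that $y_{k+2}-y_k\to0$.

(e) Show that the limit points lie in $\Sigma^*$. This must come before the appeal to continuity, since $T$ is defined only on $\Sigma^*$, which is not closed. In [5] and in the cited version of [4], continuity at the limit point is used first. In [2] and [3] the step is supplied by comparing $P_s$ with a monic polynomial that vanishes on the limiting support.

In the proof of (3.6), the single identity (3.7) takes the place of (b) and (d). Step (c) disappears, because the monotone quantities are now decreasing lengths and need no separate bound. Steps (a) and (e) become the same remark, that a vector with a partner lies in $D$. No estimate involving the eigenvalues of $A$ or the zeros of $P_s$ enters the proof.

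The monotonicity of $H_k$ can still be read off afterwards. Indeed $H_k^{-1/2}=\|w_k\|\,\|w_{k+1}\|$, and this product is nonincreasing by (3.7).
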